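\documentclass[aps,pre,amsmath,amsfonts,nofootinbib]{revtex4}
\usepackage{amssymb,amsthm,hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\OO}{\mathcal O}
\newcommand{\Par}{\mathcal P}
\newcommand{\oex}{o_{\rm e}(1)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\moy}[1]{\langle #1\rangle}

\begin{document}

\title{Dynamical mean-field equations for the spherical perceptron\\ beyond replica symmetric initial conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dynamical mean-field equations of the spherical random perceptron were derived by Agoritsas, Biroli, Urbani and Zamponi, with non-rigorous methods, for a replica symmetric initial state. We prove equations of this type for an initial state drawn from the Gibbs measure at any finite positive temperature and any density of Gaussian patterns, with no assumption on replica symmetry breaking. The potential is non-constant and bounded below, has a Lipschitz derivative, and is either Lipschitz or convex. The dynamics is overdamped, with an instantaneous friction, a regular memory kernel, and white and colored noise. The effective process remembers the initial state through a stochastic integral against the Parisi diffusion. For smooth forces with bounded derivatives, the equations have a unique solution, which describes the correlation, the response and the gaps on bounded time intervals, up to an exponentially small probability. For Lipschitz forces, including the harmonic one, the correlation and the gaps are described by the limit of the smoothed equations.
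\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A glass remembers how it was prepared. In mean-field models this memory is studied by drawing a configuration from a Gibbs measure and then cooling, compressing or driving it~\cite{HJY83,BBM96}. The spherical random perceptron is a natural setting for such protocols, because it has both a glass and a jamming transition. According to the replica method, its non-convex jamming transition lies inside a phase with full replica symmetry breaking (RSB)~\cite{FP16,FPSUZ17}.

Agoritsas, Biroli, Urbani and Zamponi~\cite{ABUZ} derived the dynamical mean-field equations (DMFE) of this model for general friction and noise kernels. Their cavity and path-integral arguments are heuristic, and they assume a replica symmetric initial state. Equations of this kind have since been proved for perceptron-type models when the initial condition is independent of the patterns~\cite{CCM21,GTMKZ22,FKLLS25}, or is obtained from them by a spectral method~\cite{CS25}. Rigorous dynamical cavity arguments appear in Refs.~\cite{FKLLS25,DGPZ26}. For Gibbs initial conditions in a glassy phase, the closest work is that of Dembo and Subag~\cite{DS20,DS25} on spherical mixed $p$-spin models. They treat the replica symmetric phase and generic, strictly one-step RSB mixtures, and they outline an extension to finitely many steps. They condition a Gaussian Hamiltonian on its critical points. The Hamiltonian of the perceptron is not a Gaussian process.

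Here we remove the assumption of replica symmetry from the result of Ref.~\cite{ABUZ}, and we prove the resulting equations. We consider Gaussian patterns, an overdamped dynamics with an instantaneous friction, and bounded times, under the regularity hypotheses (H1)--(H3) below. The Gibbs measure is not perturbed, no genericity is required, and the Parisi measure may have any support. The effective gap obeys
\[
 r(t)=\int_0^1\partial_qc(t,q)\,\de\omega_q+\Xi(t)+\int_0^tR(t,s)\,\varphi(r(s))\,\de s\ ,
\]
where $\omega$ is the Parisi diffusion, $\Xi$ is an independent Gaussian process, $R$ is the response and $\varphi$ is the force. The additional order parameter $c(t,q)$ describes the overlap of the configuration at time $t$ with an equilibrium replica whose overlap with the initial configuration is $q$.

We rely on the recent formula for the free energy in the preprint~\cite{OAI26}, predicted in Ref.~\cite{GR00}, and on Panchenko's ultrametricity and synchronisation theorems~\cite{Pa13,Pa18a,Pa18b}. We also use Mourrat's contact-point method~\cite{Mo21}. Its adaptation to the perceptron, through a Poisson number of patterns and an order property of the one-pattern term, is due to Ref.~\cite{OAI26}, and Lemmas~\ref{lem:contact} and~\ref{lem:upper} are versions of that argument. Our main new step is to use its \emph{equality case}, for a Gibbs measure restricted to a rare dynamical event.

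The model is defined in Sec.~\ref{sec:model}. We treat the initial condition in Sec.~\ref{sec:static} and the dynamics in Sec.~\ref{sec:dyn}. The main theorem is stated in Sec.~\ref{sec:summary}, and Sec.~\ref{sec:RS} compares it with Ref.~\cite{ABUZ}.

\section{The spherical perceptron and its Langevin dynamics}
\label{sec:model}

Fix $\alpha>0$ and let $M=\lfloor\alpha N\rfloor$. The patterns $F^\mu\sim\mathcal N(0,I/N)$ are the independent rows of an $M\times N$ matrix $F$. Given $F$, the initial configuration $X(0)$ has the law
\begin{equation}\label{eq:gibbs}
 P_N(\de x)=\frac1Z\exp\Big[\sum_{\mu\le M}u(F^\mu\cdot x)\Big]\de x\ ,
\end{equation}
where $\de x$ is the uniform probability measure on the sphere $|x|^2=N$. On a fixed time interval $[0,\tau]$ it evolves according to
\begin{equation}\label{eq:langevin}
\begin{split}
 \de X&=[G(t)-\nu_N(t)X]\,\de t+\sqrt{2T}\,\big(I-XX^{\sf T}/N\big)\,\de B\ ,\\
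 G&=-\KK X+F^{\sf T}\varphi(FX)+\xi\ ,\qquad \nu_N=X\cdot G/N+T(1-1/N)\ .
\end{split}
\end{equation}
The function $\varphi$ acts coordinatewise and $B$ is a standard Brownian motion. The $\xi_i$ are independent centered Gaussian processes with covariance $\Gamma_C$. Both noises are independent of each other and of $(F,X(0))$. The retarded friction $\int_0^t\Gamma_R(t,s)\,\de X(s)$ is written as
\[
 (\KK X)(t)=\Gamma_R(t,t)X(t)-\Gamma_R(t,0)X(0)-\int_0^t\partial_s\Gamma_R(t,s)X(s)\,\de s\ .
\]
By It\^o's formula $|X(t)|^2=N$ at all times. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] The function $u$ is non-constant and bounded above, $u'$ is Lipschitz, and $u$ is either Lipschitz or concave. We subtract a constant so that $u\le0$.
\item[(H2)] $T\ge0$, $\Gamma_R\in C^1([0,\tau]^2)$, and $\Gamma_C$ is a Lipschitz covariance kernel.
\item[(H3)] $\varphi\in C^3$, and $\varphi',\varphi'',\varphi'''$ are bounded.
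\end{itemize}
Hypothesis (H3) is relaxed in the second part of the theorem. The model of Ref.~\cite{ABUZ} has $u(r)=-\beta_gv(r-w)$ and $\varphi(r)=-v'(r-w)$. We impose no relation between $u$ and $\varphi$, so the potential or the margin $w$ may be changed at time zero. No fluctuation-dissipation relation is assumed.

The observables are the reduced gaps $r_\mu(t)=F^\mu\cdot X(t)$, the correlation $C_N(t,s)=X(t)\cdot X(s)/N$, and the response at fixed multiplier, $R_N(t,s)=N^{-1}\operatorname{Tr}J(t,s)$. Here, for $t\ge s$,
\begin{equation}\label{eq:jacobian}
 (\partial_t+\nu_N+\KK)J=F^{\sf T}D(t)F\,J\ ,\qquad J(s,s)=I\ ,\qquad D(t)=\operatorname{diag}\varphi'(r_\mu(t))\ .
\end{equation}
When $\KK$ acts on a response, the response is set to zero for $t<s$ and the term in $\Gamma_R(t,0)$ is omitted.

A \emph{configuration} is a triple $\sigma=(x,B,\xi)$ with $x=X(0)$. We write $\PP$ for the joint law of $F$ and of replicas $\sigma^1,\sigma^2,\dots$, which are independent given $F$. The notation $Z_N=\oex$ means that $\limsup N^{-1}\log\PP(|Z_N|>\eps)<0$ for every $\eps>0$. The letter $L$ denotes large constants that do not depend on $N$.

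\section{The initial condition: static cavity method in a rare event}
\label{sec:static}

The proof has four steps.
\begin{enumerate}
\item Suppose that the dynamical observables are close to some value with probability $e^{-o(N)}$.
\item Set aside a vanishing fraction of the patterns as a reservoir. Express the event in terms of the other patterns, and restrict the Gibbs measure to it.
\item The restricted measure has the full free energy. Deduce that a small perturbation gives it the overlap structure of any prescribed minimiser of the Parisi functional.
\item Apply the cavity method to one pattern of the reservoir. This shows that the value in step 1 solves the DMFE, which have only one solution.
\end{enumerate}
This section carries out step 3.

\subsection{The Parisi diffusion and the free energy}

For a probability measure $\zeta$ on $[0,1]$, write $\zeta(q)=\zeta([0,q])$ and
\begin{equation}\label{eq:chi}
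 \chi_\zeta(q)=\int_q^1\zeta(q')\,\de q'=1-q-\int(q'-q)_+\,\zeta(\de q')\ .
\end{equation}
If $\zeta$ has finitely many atoms, the Cole--Hopf transformation solves
\[
 \partial_qf+\tfrac12\partial_\omega^2f+\tfrac12\zeta(q)(\partial_\omega f)^2=0\ ,\qquad f(1,\cdot)=u\ .
\]
The associated diffusion (see Ref.~\cite{AC15}), driven by a Brownian motion $\mathsf b$, is
\begin{equation}\label{eq:omega}
 \de\omega_q=\zeta(q)\,a_q\,\de q+\de\mathsf b_q\ ,\qquad\omega_0=0\ ,\qquad a_q=\partial_\omega f(q,\omega_q)\ ,\qquad\bar r_q=\omega_q+\chi_\zeta(q)\,a_q\ .
\end{equation}
The Parisi functional is
\begin{equation}\label{eq:parisi}
 \Par(\zeta)=\alpha V(\zeta)+S(\zeta)\ ,\qquad V(\zeta)=f(0,0)\ ,\qquad S(\zeta)=\frac12\int_0^1\Big[\frac1{\chi_\zeta(q)}-\frac1{1-q}\Big]\de q\ .
\end{equation}

\begin{lemma}\label{lem:pde}
The functions $f$ and $\partial_\omega f$ and the diffusion extend continuously to all $\zeta$. Uniformly in $\zeta$, we have $|\partial_\omega f|\le L(1+|\omega|)$ and $|\partial^2_\omega f|\le L$. The processes $a$ and $\bar r$ are martingales whose mean square increments are at most $L|q-q'|$. Moreover:
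\begin{itemize}
\item[(i)] $V(\zeta)\le V(\zeta')+L\sup(\chi_\zeta-\chi_{\zeta'})_+$;
\item[(ii)] if $\chi_\zeta\le\chi_{\zeta'}$ and $V(\zeta)=V(\zeta')$, then $\zeta=\zeta'$.
\end{itemize}
\end{lemma}

\begin{proof}
First take finitely many atoms. It\^o's formula shows that $a$ and $\bar r$ are martingales. Differentiating each Cole--Hopf step twice gives
\[
 -L\le\partial_\omega^2f(q,\omega)\le L+\operatorname{Var}[u'(\omega_1)\mid\omega_q=\omega]\ .
\]
The variance is bounded if $u$ is Lipschitz. If $u$ is concave, then so is $f(q,\cdot)$, by Pr\'ekopa's theorem. Jensen's inequality gives $-L(1+\omega^2)\le f\le0$, and the stated bounds follow.

Differentiate the equation for $f$ along $\zeta_s=(1-s)\zeta+s\zeta'$. The Feynman--Kac formula gives
\[
 \partial_sf(q,\omega)=\tfrac12\int_q^1(\zeta'-\zeta)(q')\,\E[a_{q'}^2\mid\omega_q=\omega]\,\de q'\ .
\]
Hence $|f_\zeta-f_{\zeta'}|\le L(1+\omega^2)\int|\zeta-\zeta'|\,\de q$. Together with the bound on $\partial_\omega^2f$, this extends $f$ and $\partial_\omega f$ locally uniformly to all $\zeta$. The diffusions converge by Gronwall's lemma. Let $p_s(q)=\E a_q^2$, computed with $\zeta_s$, and let $\Delta=\chi_{\zeta'}-\chi_\zeta$. Passing to the limit and integrating by parts, we obtain
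\[
 V(\zeta')-V(\zeta)=\frac12\int_0^1\de s\Big[p_s(0)\Delta(0)+\int_0^1\Delta(q)\,\de p_s(q)\Big]\ .
\]
Since $p_s$ is bounded and nondecreasing, (i) follows.

For (ii) it suffices to show that $p_s$ is strictly increasing. If $p_s(q_1)=p_s(q_2)$ with $q_1<q_2$, then $a_{q_1}=a_{q_2}$ almost surely. The law of $\omega_{q_2}$ given $\omega_{q_1}$ has full support, so $\partial_\omega f(q_2,\cdot)$ is constant. The constant is zero because $f\le0$. Now $g(t,\omega)=\partial_\omega f(1-t,\omega)/\cosh\omega$ is bounded in $H^1(\mathbb R)$ and satisfies
\[
 \|\partial_tg-\tfrac12\partial_\omega^2g\|_{L^2}\le L\|g\|_{H^1}\ .
\]
By parabolic regularity it belongs to $H^1_tL^2_\omega\cap L^2_tH^2_\omega$ away from $t=0$. The backward uniqueness theorem~\cite{LM60} states that such a function, if it vanishes at some time, vanishes at all earlier times. Thus $u'=0$, contrary to (H1).
\end{proof}

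By Fatou's lemma $S$ is lower semicontinuous, so $\Par$ attains its minimum $\Par_*$. The main theorem of Ref.~\cite{OAI26} states that, for every bounded continuous potential $\tilde u$,
\[
 \lim_{N\to\infty}\frac1N\E\log Z=\inf_\zeta\Big\{S(\zeta)+\alpha\sup_{\tilde a}\E\Big[\tilde u\Big(\mathsf b_1+\int_0^1\zeta\tilde a\,\de q\Big)-\frac12\int_0^1\zeta\tilde a^2\,\de q\Big]\Big\}\ ,
\]
where the supremum is over progressively measurable controls of finite cost. Take $\tilde u=\max(u,-k)$. The right side is at least $\Par_*$, because the control $\tilde a=a$ gives $\E[u(\omega_1)-\frac12\int\zeta a^2\de q]=V(\zeta)$. For any probability average $\moy\cdot$, Jensen's inequality gives
\[
 \log\moy{e^{\tilde u}}-\log\moy{e^u}\le\frac{\moy{(\tilde u-u)e^{\tilde u}}}{\moy{e^{\tilde u}}}\le\moy{\tilde u-u}\ ,
\]
since $\tilde u$ is minimal wherever $\tilde u\ne u$. Replacing $\tilde u$ by $u$ one pattern at a time therefore costs at most $M\,\E(\tilde u-u)(\mathsf b_1)$. Letting $k\to\infty$, we conclude that under (H1)
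\begin{equation}\label{eq:lower}
 \liminf_{N\to\infty}N^{-1}\E\log Z\ge\Par_*\ .
\end{equation}

Adding an independent pattern $F^*$ lowers $\log Z$ by an amount between $0$ and $\moy{-u(F^*\cdot x)}$. By Jensen's inequality this variable is subexponential, uniformly in the measure $\moy\cdot$. Bernstein's inequality for martingales then gives
\begin{equation}\label{eq:conc}
 \PP\big(|\log Z-\E\log Z|>\eta N\big)\le2e^{-\eta^2N/L}\ ,\qquad0<\eta\le1\ .
\end{equation}
The same proof applies with any reference measure on the sphere, and after averaging $\log Z$ over any additional independent disorder.

\subsection{Overlap arrays and the addition of a pattern}

We recall three known facts.

\emph{Cascades}~\cite{Pa13,PT07}. Let $0=m_0<\dots<m_{K+1}=1$, and let $(\mathsf w_\gamma)_{\gamma\in\mathbb N^K}$ be the Ruelle cascade with parameters $m_1,\dots,m_K$. Attach independent marks to the vertices, identically distributed within each level. Let $\Lambda_K(\gamma)$ be a function of the marks between the root and the leaf $\gamma$. Set $\Lambda_{l-1}=m_l^{-1}\log\E_le^{m_l\Lambda_l}$, where $\E_l$ integrates the mark of level $l$. Given the root mark, $\log\sum_\gamma\mathsf w_\gamma e^{\Lambda_K(\gamma)}$ has mean $\Lambda_0$, and its variance is bounded in terms of $(m_l)$ only. Two leaves drawn with weights proportional to $\mathsf w_\gamma e^{\Lambda_K(\gamma)}$ have last common level $\gamma^1\wedge\gamma^2=l$ with probability $m_{l+1}-m_l$. Given this event, their marks follow the transition densities $e^{m_j(\Lambda_j-\Lambda_{j-1})}$. They coincide up to level $l$ and are conditionally independent afterwards.

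For the other two facts, let each configuration carry vectors $y_0=x,y_1,y_2,\dots$ in $\mathbb R^N$. For replicas from a random measure, put $Q^{ij}_{\ell\ell'}=y_i^\ell\cdot y_j^{\ell'}/N$ and $q_{\ell\ell'}=Q^{00}_{\ell\ell'}$. Let $k_1,k_2,\dots$ enumerate the finite products of the kernels $e\cdot Q^{\circ p}e$. Here $e$ is rational with finite support, and $Q^{\circ p}$ is an entrywise power. The Ghirlanda--Guerra (GG) identities for a limiting array are
\begin{equation}\label{eq:GG}
 n\,\E[\psi\,k_j(Q_{1,n+1})]=\E[\psi]\,\E[k_j(Q_{12})]+\sum_{\ell=2}^n\E[\psi\,k_j(Q_{1\ell})]\ ,
\end{equation}
for all $j,n$ and all bounded functions $\psi$ of the overlaps of $n$ replicas. Assume them, and assume that $Q_{\ell\ell}=C$ is deterministic.

\emph{Ultrametricity} (Ref.~\cite{Pa13}, Chap.~2). The law $\zeta$ of $q_{12}$ is carried by $[0,1]$. It determines the law of $(q_{\ell\ell'})$, and does so continuously. If $\zeta=\sum_l(m_{l+1}-m_l)\delta_{q_l}$ with increasing $q_l$, the off-diagonal array is $(q_{\gamma^\ell\wedge\gamma^{\ell'}})$ for leaves drawn from the cascade.

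\emph{Synchronisation} (Ref.~\cite{Pa18a}, and Ref.~\cite{Pa18b}, Sec.~5). For every finite set of indices, the block $Q_{12}$ is almost surely a deterministic function of its trace. This function takes symmetric positive semidefinite values and is nondecreasing in the semidefinite order.

Let $\HH_\zeta$ be the space of functions $c\in H^1[0,1]$ that vanish at $0$ and are affine on each component of $(0,1)\setminus\supp\zeta$. Its norm is $\|c'\|_{L^2}$.

\begin{lemma}\label{lem:pattern}
Suppose that the overlap arrays of random measures $\moy\cdot$ converge in law to an array as above. Then there are $c_j\in\HH_\zeta$ such that $Q_{12}^{j0}=c_j(q_{12})$, $c_0(q)=q$, $c_j(1)=C_{j0}$, and the matrix $\Sigma_{ij}=C_{ij}-\int_0^1c_i'c_j'\,\de q$ is positive semidefinite.

For an independent pattern $F^*$, we have $\E\log\moy{e^{u(F^*\cdot x)}}\to V(\zeta)$. For two replicas of the measure reweighted by $e^{u(F^*\cdot x)}$,
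\[
 \big((F^*\cdot y^1_j)_j,\ F^*\cdot x^2,\ q_{12}\big)\ \longrightarrow\ \Big(\Big(\int_0^1c_j'\,\de\omega+\Xi_j\Big)_j,\ \omega_1',\ q\Big)
\]
in law. Here $q\sim\zeta$, $\omega$ and $\Xi\sim\mathcal N(0,\Sigma)$ are independent. The process $\omega'$ equals $\omega$ up to time $q$, and then solves Eq.~\eqref{eq:omega} with an independent Brownian motion.
\end{lemma}

\begin{proof}
Fix a finite set of indices containing $0$. The Cauchy--Schwarz inequality gives $Q_{12}\le C$. So the support of $Q_{12}$, together with $0$ and $C$, is totally ordered. An increment $\Delta\ge0$ in this chain satisfies $\Delta_{00}\Delta\ge\Delta_{\cdot0}\Delta_{\cdot0}^{\sf T}$. Thus the column of index $0$ is a function $c$ of the entry $00$, defined on $\supp\zeta\cup\{0,1\}$. Along any partition of this set we have $\sum\Delta c\,\Delta c^{\sf T}/\Delta q\le C$. Affine interpolation gives the first assertion.

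The variable $A=\moy{e^{u(F^*\cdot x)}}$ lies in $(0,1]$, and $\E(\log A)^2\le L$ by Jensen's inequality. We can therefore replace $\log A$, and the factor $A^{-2}$ in the reweighted average of a bounded continuous function, by polynomials in $A$, with uniformly small errors. Each resulting term is the mean of a bounded continuous function of $q_{12}$ and of the covariance of the Gaussian variables $F^*\cdot y^1_j$ and $F^*\cdot x^\ell$. In the limit this covariance involves only $C$, $c_j(q_{1\ell})$ and $q_{\ell\ell'}$. Hence the limits exist and, for fixed $C$ and $c$, they are continuous in $\zeta$.

The claimed limits are also continuous in $\zeta$, by Lemma~\ref{lem:pde}. So we may take $\zeta$ with atoms $q_0<\dots<q_K$. Attach to each vertex of level $l$ the increments of a Brownian path over $[q_{l-1},q_l]$, with $q_{-1}=0$. Give each replica independent increments over $[q_K,1]$. The resulting paths $\mathsf b^\ell$ realise the covariance through $\int c_j'\,\de\mathsf b^1+\Xi_j$ and $\mathsf b_1^\ell$. With $q_{K+1}=1$, the transition densities after reweighting are
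\[
 \exp\big\{m_l\big[f(q_l,\mathsf b_{q_l})-f(q_{l-1},\mathsf b_{q_{l-1}})\big]\big\}\ .
\]
These are the Girsanov densities of Eq.~\eqref{eq:omega}.
\end{proof}

\subsection{Contact points}

Let $\varpi$ be a deterministic, finite, nonzero measure on configurations. Assume that $|y_j|^2\le2N$, and that each self-overlap $y_i\cdot y_j/N$ converges to a constant, uniformly on a set carrying $\varpi$. Rescale the kernels so that $|k_j|\le4^{-j}$, and let $H_j(\sigma)$ be independent centered Gaussian fields with covariances $k_j$.

Take $m_l=l/(K+1)$. For $0\le h_0\le\dots\le h_K$, let $Z_\gamma\in\mathbb R^N$ have independent centered Gaussian coordinates with covariance $h_{\gamma\wedge\gamma'}$. Let $n$ be a Poisson variable of mean $\lambda N$, and let $\tilde F^\mu$ be new patterns. With $s_N=N^{3/8}$, define
\begin{equation}\label{eq:Phi}
 \Phi(\lambda,h,z)=\frac1N\E\log\sum_\gamma\mathsf w_\gamma\int\exp\Big[\sum_{\mu\le n}u(\tilde F^\mu\cdot x)+Z_\gamma\cdot x-\frac{Nh_K}2+s_N\sum_jz_jH_j(\sigma)\Big]\varpi(\de\sigma)\ ,
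\end{equation}
and let $\moy\cdot$ be the corresponding Gibbs average. For $z\in[1,2]^{\mathbb N}$ we have $0\le\Phi(\lambda,h,z)-\Phi(\lambda,h,0)\le LN^{-1/4}$. Let $\partial_{(l)}$ be the derivative in the direction that raises $h_l,\dots,h_K$ together. Differentiation of the Poisson law and Gaussian integration by parts give
\begin{equation}\label{eq:derivs}
 \partial_\lambda\Phi=\E\log\moy{e^{u(F^*\cdot x)}}\ ,\qquad\partial_{(l)}\Phi=-\tfrac12\E\moy{q_{12}\mathbf 1_{\gamma^1\wedge\gamma^2\ge l}}\ .
\end{equation}
The same computation shows that $\Phi$ is Lipschitz in $\lambda$ and in $h$ for the supremum norm, uniformly in $N$ and $K$.

We identify a sequence $\mathbf q=(q_0\le\dots\le q_K)$ in $[0,1)$ with the measure $(K+1)^{-1}\sum_l\delta_{q_l}$. Put $(h,\mathbf q)=(K+1)^{-1}\sum_lh_lq_l$ and, for $\kappa>0$,
\[
 \Psi(\lambda,h,z)=\Phi(\lambda,h,z)+\tfrac12(h,\mathbf q)-\kappa h_K-16\frac{s_N^2}N\sum_j4^{-j}\big(z_j-\tfrac32\big)^2\ .
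\]
We allow $K$ to depend on $N$, slowly enough that the variance bound for the cascade is at most $N$.

\begin{lemma}\label{lem:contact}
Let $\lambda=\lambda_N$ be bounded, and let $\mathbf q\to\zeta'$ and $\kappa\to\kappa_0$ as $N\to\infty$. Fix $\bar h$. Suppose that $(h,z)$ maximises $\Psi(\lambda,\cdot,\cdot)$ over $h_K\le\bar h$ and $z\in[1,2]^{\mathbb N}$, and that $h_K<\bar h$. Then every limit of the overlap array satisfies Eq.~\eqref{eq:GG}. Its overlap law $\zeta$ obeys $\chi_\zeta\le\chi_{\zeta'}+2\kappa_0$, and $\partial_\lambda\Phi\to V(\zeta)$ along the corresponding subsequence.
\end{lemma}

\begin{proof}
Integration by parts gives $|N\partial_{z_j}\Phi|\le4^{1-j}s_N^2$, so $|z_j-\frac32|\le\frac18$. Let $g(\eta)$ be the value of $N\Phi$ when $z_j$ is shifted by $\eta$. By maximality,
\[
 g(\eta)+g(-\eta)-2g(0)\le8s_N^2\eta^2\qquad\text{for }|\eta|\le\tfrac14\ .
\]
Letting $\eta\to0$ gives $\E\moy{(H_j-\moy{H_j})^2}\le8$. The logarithm in Eq.~\eqref{eq:Phi} has variance at most $LN$. This follows from the cascade bound, and from the Gaussian and Poisson Poincar\'e inequalities for the root variables. The logarithm is also convex in $z_j$. Bounding its derivative by difference quotients yields
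\[
 s_N\,\E\big|\moy{H_j}-\E\moy{H_j}\big|\le L\big(s_N^2\eta+\sqrt N/\eta\big)\ .
\]
With $\eta=N^{-1/8}$ we get $\E\moy{|H_j-\E\moy{H_j}|}=o(s_N)$. Integration by parts in $\E\moy{\psi H_j(\sigma^1)}$ now gives Eq.~\eqref{eq:GG}, because the self-overlaps are asymptotically constant. The limit of $\partial_\lambda\Phi$ follows from Lemma~\ref{lem:pattern}.

Maximality in $h$ and Eq.~\eqref{eq:derivs} give $\E\moy{q_{12}\mathbf 1_{\gamma^1\wedge\gamma^2\ge l}}\ge(K+1)^{-1}\sum_{l'\ge l}q_{l'}-2\kappa$. The event $\gamma^1\wedge\gamma^2\ge l$ has probability $1-m_l$. Given $q$, choose the first $l$ with $q_l>q$, if there is one. We obtain
\[
 \E\moy{(q_{12}-q)_+}\ge\frac1{K+1}\sum_{l'}(q_{l'}-q)_+-2\kappa\ .
\]
By Eq.~\eqref{eq:chi}, this is the bound on $\chi_\zeta$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\varpi=\de x$, and fix $K$ and $\mathbf q$. Uniformly in $\lambda\le\alpha+1$ and $h_K\le1$,
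\[
 \Phi(\lambda,h,0)+\tfrac12(h,\mathbf q)\le\lambda V(\mathbf q)+S(\mathbf q)+o(1)\ .
\]
\end{lemma}

\begin{proof}
Start with $\lambda=0$ and $h$ in any bounded set. The spherical average of $e^{Z_\gamma\cdot x}$ increases with the radius. Restricting a Gaussian integral to the shell $N\le|x|^2\le N+1$ therefore gives, for bounded $b>0$,
\[
 \int e^{Z_\gamma\cdot x}\,\de x\le\exp\big[|Z_\gamma|^2/(2b)+N(b-1-\log b)/2+o(N)\big]\ .
\]
Put $\chi_l=\chi_{\mathbf q}(q_l)$, $b_0=1/\chi_0$, $b_l=b_{l-1}+m_l(h_l-h_{l-1})$ and $b=b_K$. The cascade recursion and the definition of $S$ give
\begin{align*}
 2\Phi(0,h,0)&\le b-1-\log b+\sum_{l=1}^K\frac1{m_l}\log\frac{b_l}{b_{l-1}}+\frac{h_0}{b_0}-h_K+o(1)\ ,\\
 2S(\mathbf q)&=\log\chi_K+\sum_{l=1}^K\frac1{m_l}\log\frac{\chi_{l-1}}{\chi_l}+\frac{q_0}{\chi_0}\ .
\end{align*}
Let $d_l=b_l\chi_l$, so that $d_0=1$. Summation by parts gives
\[
 b-h_K+(h,\mathbf q)=d_K+b_0q_0-h_0\chi_0-\sum_{l=1}^K\frac{d_l-d_{l-1}}{m_l}\ .
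\]
Combining the three formulas, we find
\begin{equation}\label{eq:sphere}
 2\Phi(0,h,0)+(h,\mathbf q)-2S(\mathbf q)\le-\sum_{l=1}^K\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)(d_l-1-\log d_l)+o(1)\le o(1)\ .
\end{equation}

Now fix $\kappa>0$, put $\bar h=2+S(\mathbf q)/\kappa$, and let $L$ be the constant of Lemma~\ref{lem:pde}(i). Maximise $\Psi-\lambda[V(\mathbf q)+3L\kappa]$ over $\lambda\le\alpha+1$, $h_K\le\bar h$ and $z$. The maximum is nonnegative. Since $u\le0$, Eq.~\eqref{eq:sphere} forces $h_K<\bar h$. Suppose that $\lambda>0$ at the maximum along a subsequence. Then Lemma~\ref{lem:contact} gives $V(\zeta)\ge V(\mathbf q)+3L\kappa$ and $\chi_\zeta\le\chi_{\mathbf q}+2\kappa$, which contradicts Lemma~\ref{lem:pde}(i). So the maximum is attained at $\lambda=0$ for large $N$, and it is at most $S(\mathbf q)+o(1)$. Finally let $\kappa\to0$.
\end{proof}

\subsection{Restriction to a rare event}

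Fix any minimiser $\zeta_*$ of $\Par$. Given $\delta>0$, let $F_0$ consist of the first $M_0=M-\lfloor\delta N\rfloor$ rows of $F$. The other rows form the reservoir. For a fixed $F_0$ and a set $A$ of configurations, we use Eq.~\eqref{eq:Phi} with
\[
 \varpi(\de\sigma)=\mathbf 1_A(\sigma)\exp\Big[\sum_{\mu\le M_0}u(F^\mu\cdot x)\Big]\,\de x\ \PP(\de B,\de\xi)\ ,\qquad\tilde F^\mu=F^{M_0+\mu}\ ,
\]
where the sequence of patterns is continued beyond $M$. Let $\QQ$ be the joint law of the remaining disorder and of the replicas of this perturbed Gibbs measure.

\begin{proposition}\label{prop:select}
Let $\eps_N\to0$. There are $\delta_N\to0$ and $\theta_N=o(\delta_N)$, with $N\theta_N\to\infty$, that have the following property along any sequence of values of $N$. Let sets $A$ and vectors $y_j$ depend measurably on $F_0$, and on no other pattern. Assume that:
\begin{itemize}
\item on $A$ we have $|y_j|^2\le2N$, and the self-overlaps converge to constants, uniformly in $F_0$ and $\sigma$;
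\item $\PP(\sigma^1\in A)\ge e^{-\eps_NN}$.
\end{itemize}
Let $E$ be an event depending on $(F,\sigma^1,\sigma^2)$ with $\PP(E)\le e^{-\theta_NN}$. Then there are deterministic $F_0,K,\lambda,h,z$, with $\lambda/\delta_N\to1$, such that $\QQ(E)\to0$. Moreover, along a subsequence, the overlap array under $\QQ$ converges to an array that satisfies Eq.~\eqref{eq:GG} and has $q_{12}\sim\zeta_*$.
\end{proposition}

\begin{proof}
\emph{Scales.} Round the quantile function of $\zeta_*$ down to a step function on the grid $(m_l)$, and cap it at $1-1/K$. The resulting $\mathbf q$ tends to $\zeta_*$ as $K\to\infty$, and $S(\mathbf q)\le S(\zeta_*)$. Lemma~\ref{lem:upper} and Eq.~\eqref{eq:lower} then give $N^{-1}\E\log Z\to\Par_*$. Here and below, replacing a Poisson number of patterns by its mean costs $O(N^{-1/2})$.

Let $K\le\log N$ tend to infinity so slowly that the error in Lemma~\ref{lem:upper} still vanishes. Increase $\eps=\eps_N$ so that it dominates this error, as well as $N^{-1/2}$, $\Par(\mathbf q)-\Par_*$ and $|N^{-1}\E\log Z-\Par_*|$. Set
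\[
 \kappa=\eps^{1/4}\ ,\qquad\theta=\eps^{1/8}\ ,\qquad\delta=\eps^{1/16}\ .
\]

\emph{Choice of $F_0$.} With probability at least $e^{-2\eps N}$, the matrix $F_0$ satisfies $\PP(\sigma^1\in A\mid F_0)\ge e^{-2\eps N}$. Each of the following properties fails with probability at most $e^{-3\eps N}$:
\begin{gather}
 \PP(E\mid F_0)\le e^{-\theta N/2}\ ,\qquad\big|N^{-1}\E[\log Z\mid F_0]-\Par_*\big|\le L\sqrt\eps\ ,\label{eq:typ1}\\
 \Phi(\lambda,h,z)+\tfrac12(h,\mathbf q)\le\Par_*+(\lambda-\delta)V(\mathbf q)+L\sqrt\eps\qquad\text{for all }\lambda\le1,\ h_K\le1,\ z\ .\label{eq:typ2}
\end{gather}
For Eq.~\eqref{eq:typ1} use Markov's inequality and Eq.~\eqref{eq:conc}. For Eq.~\eqref{eq:typ2}, remove the restriction to $A$ and set $z=0$. The mean over $F_0$ is then bounded by Lemma~\ref{lem:upper}. Apply Eq.~\eqref{eq:conc} on an $\eps$-net of values of $(\lambda,h)$, which has at most $(L/\eps)^{K+2}$ points. We fix an $F_0$ with all these properties.

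\emph{The contact point.} Let $Z_A$ be the partition function with $M$ patterns, restricted to $A$. The ratio $Z_A/Z\le1$ has conditional mean at least $e^{-2\eps N}$. It therefore exceeds $\frac12e^{-2\eps N}$ with probability at least $\frac12e^{-2\eps N}$. Apply Eq.~\eqref{eq:conc} to $Z_A$ and to $Z$, as functions of the reservoir. This gives
\begin{equation}\label{eq:full}
 \Phi(\delta,0,0)\ge\Par_*-L\sqrt\eps\ .
\end{equation}
Maximise $\Psi-(\lambda-\delta)V(\mathbf q)-\kappa|\lambda-\delta|$ over $\lambda\le1$, $h_K\le1$ and $z$. By Eqs.~\eqref{eq:typ2} and~\eqref{eq:full}, the maximiser satisfies
\begin{equation}\label{eq:near}
 |\lambda-\delta|+h_K\le L\eps^{1/4}\ ,\qquad\Phi(\lambda,h,z)\ge\Par_*-L\eps^{1/4}\ .
\end{equation}
In particular $\lambda$ is an interior point, so $|\partial_\lambda\Phi-V(\mathbf q)|\le\kappa$. Lemma~\ref{lem:contact} gives the GG identities, together with $\chi_\zeta\le\chi_{\zeta_*}$ and $V(\zeta)=V(\zeta_*)$. By Lemma~\ref{lem:pde}(ii), $\zeta=\zeta_*$.

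\emph{Entropy.} Compare the perturbed Gibbs measure with the product of the true Gibbs measure on configurations and the weights $\mathsf w$. Let $\Delta$ be the difference of their exponents. The mean relative entropy is
\[
 \E\moy\Delta+\E[\log Z\mid F_0]-N\Phi\ .
\]
The Gaussian fields contribute at most $L(Nh_K+s_N^2)$ to $\E\moy\Delta$, by integration by parts. Added patterns contribute nonpositive terms. Each omitted pattern is independent of $\moy\cdot$, and so contributes at most $L$. By Eqs.~\eqref{eq:typ1} and~\eqref{eq:near}, the mean relative entropy is at most $L\eps^{1/4}N$. For two replicas it is doubled. The entropy inequality now gives
\[
 \QQ(E)\le\frac{L\eps^{1/4}N+\log2}{\theta N/2}\longrightarrow0\ .\qedhere
\]
\end{proof}

\section{Derivation of the dynamical equations by the cavity method}
\label{sec:dyn}

From now on $\zeta=\zeta_*$. We first collect estimates at finite $N$ (Sec.~\ref{sec:pert}). We then derive the equations (Sec.~\ref{sec:eff}) and show that they have at most one solution (Sec.~\ref{sec:unique}).

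\subsection{Removal of patterns and linear response}
\label{sec:pert}

Let $\GG$ be the event that $\|F\|_{\rm op}\le L$ and $\sum_i(\|B_i\|^2+\|\xi_i\|^2)\le LN$, in the H\"older norm of exponent $1/3$. By the standard bound on Gaussian matrices and Fernique's theorem, $\PP(\GG^c)$ is exponentially small for large $L$. All uses of Gronwall's lemma below are made on $\GG$, where $\|J\|_{\rm op}\le L$.

Let $\mathbb T$ be the set of rational times in $[0,\tau]$. Let $\pi_N$ be the empirical law of the paths $(r_\mu(t))_{t\in\mathbb T}$, and put $\OO_N=(\nu_N,C_N,R_N,\pi_N)$. We use the uniform distance for the first three entries and a metric of weak convergence for the last one.

The projection of the noise in Eq.~\eqref{eq:langevin} subtracts the martingale $\mathsf m(t)=\sqrt{2T}\int_0^tX\,(X\cdot\de B)/N$. Its total quadratic variation is $2Tt$. The dimension-free Gaussian tail bound of Ref.~\cite{KS91} thus gives $\sup_t|\mathsf m|/\sqrt N=\oex$. On $\GG$ the paths $(X+\mathsf m)/\sqrt N$ are uniformly H\"older, $R_N$ is uniformly Lipschitz, and the second moments of $\pi_N$ are bounded. Hence there is a fixed compact set $\mathcal X$ with
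\begin{equation}\label{eq:compact}
 \operatorname{dist}(\OO_N,\mathcal X)=\oex\ .
\end{equation}

For a deterministic continuous function $\nu$, we also consider the dynamics with a prescribed multiplier,
\begin{equation}\label{eq:free}
 X(t)=X(0)+\int_0^t\big[-\nu X-\KK X+F^{\sf T}\varphi(FX)\big]\,\de s+Y(t)\ ,\qquad Y(t)=\sqrt{2T}B(t)+\int_0^t\xi\,\de s\ .
\end{equation}
Its response is defined by Eq.~\eqref{eq:jacobian} with $\nu$ in place of $\nu_N$. Its solution is within $L(\sqrt N\|\nu_N-\nu\|_\infty+\sup_t|\mathsf m|)$ of the solution of Eq.~\eqref{eq:langevin}.

The observables have the following \emph{stability property}. If two systems differ by $o(N)$ rows, by $o(1)$ in the multiplier and by $o(\sqrt N)$ in the trajectory, then their values of $(C_N,R_N,\pi_N)$ differ by $o(1)$. For $R_N$ this follows from Duhamel's formula, since the matrices $F^{\sf T}DF$ differ by $o(\sqrt N)$ in Frobenius norm.

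In the next three lemmas $X$ solves Eq.~\eqref{eq:free}. For a set $\II$ of rows, $F_\II$ is the corresponding submatrix. We write $X^\II$ for the solution with these rows deleted and with the same $\sigma$.

\begin{lemma}\label{lem:few}
For each $\eps>0$ there is $\eta>0$ such that, outside an event of exponentially small probability,
\[
 \sup_t\big(|F_\II X(t)|+|X(t)-X^\II(t)|\big)\le\eps\sqrt N\qquad\text{for all }\II\text{ with }|\II|\le\eta N\ .
\]
\end{lemma}

\begin{proof}
By equicontinuity it suffices to treat a fixed $t$. Put $k=|\II|$ and $U=|F_\II X^\II(t)|^2+\int_0^\tau|F_\II X^\II|^2\de s$. By Gronwall's lemma the quantity to be estimated is at most $L\sqrt{k+U}$.

Suppose first that $X(0)$ is drawn from the Gibbs measure $\moy\cdot_\II$ without the rows in $\II$. Then $F_\II$ is independent of $X^\II$, so $\E[e^{U/L}\mathbf 1_\GG]\le2^k$. The true Gibbs measure has density at most $e^{U'}$ with respect to $\moy\cdot_\II$, where $U'=\moy{-\sum_{\mu\in\II}u(F^\mu\cdot x)}_\II$. Jensen's inequality gives $\E e^{U'/L}\le2^k$. Therefore, for any $\eps'>0$,
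\[
 \PP(U>\eps'N,\ \GG)\le\PP\big(U'>\eps'N/(2L)\big)+2^ke^{-\eps'N/(2L)}\le2^{k+1}e^{-\eps'N/(2L^2)}\ .
\]
For small $\eta$ this survives a union bound over $\II$.
\end{proof}

At most $LN/k^2$ gaps exceed $k$ in absolute value. So Lemma~\ref{lem:few} also shows that the squared gaps are uniformly integrable under their empirical law, up to exponentially small probabilities.

\begin{lemma}\label{lem:noise}
For fixed $t$ and $s$ we have $Y^1(t)\cdot x^2/N=\oex$, and
\[
 \frac{Y(t)\cdot X(s)}N=\int_0^t\de t'\Big[2TR_N(s,t')\mathbf 1_{t'<s}+\int_0^s\Gamma_C(t',s')R_N(s,s')\,\de s'\Big]+\oex\ .
\]
\end{lemma}

\begin{proof}
The first claim holds because $Y^1$ is independent of $x^2$. For the second, condition on $X(0)$ and on $F$ with $\|F\|_{\rm op}\le L$. The two sides then have the same mean, by Gaussian integration by parts. The quantities $|X(s)\pm Y(t)|/\sqrt N$ and $R_N$ have bounded means. They are $LN^{-1/2}$-Lipschitz functions of the noise in the Cameron--Martin norm. Gaussian concentration and polarisation give the claim.
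\end{proof}

Put $\rho_\mu(t,s)=F^\mu\cdot J(t,s)F^\mu$, which is bounded on $\GG$. We single out one row $F^*$, and mark with a minus sign the objects in which it is deleted.

\begin{lemma}\label{lem:response}
Consider any law under which $\GG$ has probability tending to one, and $F^*\sim\mathcal N(0,I/N)$ is independent of $\sigma$ and the other rows. Let $W_N(t)=F^*\cdot X^-(t)$. For fixed $s$,
\begin{align*}
 r_*(t)&=W_N(t)+\int_0^tR_N^-(t,t')\varphi(r_*(t'))\,\de t'+o(1)\ ,\\
 \rho_*(t,s)&=R_N^-(t,s)+\int_s^tR_N^-(t,t')\varphi'(r_*(t'))\rho_*(t',s)\,\de t'+o(1)\ .
\end{align*}
The errors vanish in probability, both at fixed $t$ and in $L^1(\de t)$.
\end{lemma}

\begin{proof}
Let $\Delta=X-X^-$. Gronwall's lemma gives $|\Delta|\le L(1+\int|W_N|\,\de t)$, so $\int\varphi(r_*)^2\de t$ is bounded in probability. When $\|F^-\|_{\rm op}\le L$, averaging over $F^*$ alone gives
\begin{equation}\label{eq:deloc}
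 \E_*\big|F^*\cdot J^-(t,s)F^*-R_N^-(t,s)\big|^2\le L/N\ ,\qquad\E_*\big\|F^-J^-(t,s)F^*\big\|_{\ell^4}^4\le L/N\ .
\end{equation}
The linearised equation for $\Delta$ has the solution $\Delta_1(t)=\int_0^tJ^-(t,t')F^*\varphi(r_*(t'))\,\de t'$. Taylor's formula and Gronwall's lemma give
\[
 \sup_t|\Delta-\Delta_1|\le L\int_0^\tau\|F^-\Delta_1\|_{\ell^4}^2\,\de t\ ,
\]
which vanishes in probability by Eq.~\eqref{eq:deloc}. The scalar product with $F^*$ yields the first identity.

For the second, compare $J(t,s)F^*$ with
\[
 \Delta_2(t)=J^-(t,s)F^*+\int_s^tJ^-(t,t')F^*\,\varphi'(r_*(t'))\,\rho_*(t',s)\,\de t'\ .
\]
Their difference solves a linear equation with bounded coefficients. Its source is $(F^-)^{\sf T}(D-D^-)F^-\Delta_2$, with $D$ restricted to the remaining rows. The source has norm at most $L\|F^-\Delta\|_{\ell^4}\|F^-\Delta_2\|_{\ell^4}$, and its time integral vanishes by Eq.~\eqref{eq:deloc}. Take again the scalar product with $F^*$.
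\end{proof}

\subsection{The effective process and the equations for correlation and response}
\label{sec:eff}

We call $(\nu,C,R,c)$ \emph{admissible} if the following conditions hold. The functions $\nu(t)$, $C(t,s)=C(s,t)$ and $R(t,s)$, the last for $s\le t$, are continuous. The map $t\mapsto c(t,\cdot)\in\HH_\zeta$ is continuous. They satisfy
\begin{equation}\label{eq:boundary}
 C(t,t)=R(t,t)=1\ ,\qquad c(0,q)=q\ ,\qquad c(t,1)=C(t,0)\ .
\end{equation}
Finally, the following kernel is positive semidefinite:
\begin{equation}\label{eq:Sigma}
 \Sigma(t,s)=C(t,s)-\int_0^1\partial_qc(t,q)\,\partial_qc(s,q)\,\de q\ .
\end{equation}
Let $\Xi$ be a centered Gaussian process with covariance $\Sigma$, independent of $\omega$. The effective gap $r$ and its response $\rho$ are the unique solutions of the Volterra equations
\begin{align}
 r(t)&=W(t)+\int_0^tR(t,s)\varphi(r(s))\,\de s\ ,\qquad W(t)=\int_0^1\partial_qc(t,q)\,\de\omega_q+\Xi(t)\ ,\label{eq:r}\\
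 \rho(t,s)&=R(t,s)+\int_s^tR(t,t')\varphi'(r(t'))\rho(t',s)\,\de t'\ .\label{eq:rho}
\end{align}
In particular $r(0)=\omega_1$. With $\mathcal D=\partial_t+\nu(t)+\KK$ acting on the variable $t$, the DMFE are
\begin{align}
 \mathcal DC(t,s)&=\alpha\,\E[\varphi(r(t))\,r(s)]+2TR(s,t)\mathbf 1_{t<s}+\int_0^s\Gamma_C(t,s')R(s,s')\,\de s'\ ,&&t\ne s\ ,\label{eq:C}\\
 \mathcal DR(t,s)&=\alpha\,\E[\varphi'(r(t))\,\rho(t,s)]\ ,&&t>s\ ,\label{eq:R}\\
 \mathcal Dc(t,q)&=\alpha\,\E[\varphi(r(t))\,\bar r_q]\ ,&&q\in\supp\zeta\cup\{1\}\ .\label{eq:c}
\end{align}
We call a point $\OO\in\mathcal X$ \emph{accessible} if $\limsup N^{-1}\log\PP(\operatorname{dist}(\OO_N,\OO)<\eps)=0$ for every $\eps>0$.

\begin{proposition}\label{prop:limit}
If $(\nu,C,R,\pi)$ is accessible, there is a $c$ such that $(\nu,C,R,c)$ is admissible and solves Eqs.~\eqref{eq:C}--\eqref{eq:c}. Moreover $\pi$ is the law of $(r(t))_{t\in\mathbb T}$.
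\end{proposition}

\begin{proof}
\emph{The restricted measure.} Along a subsequence, $\OO_N$ is within $o(1)$ of the given point with probability $e^{-o(N)}$. From now on let $X$ solve Eq.~\eqref{eq:free} with this $\nu$. By the stability property there is $\eps_N\to0$, with $N\eps_N\to\infty$, such that its observables $(C_N,R_N,\pi_N)$ are within $o(1)$ of $(C,R,\pi)$ with probability at least $2e^{-\eps_NN}$.

Take $\delta_N$ and $\theta_N$ from Proposition~\ref{prop:select}, and let $X^0$ be the solution that uses only $F_0$. By Lemma~\ref{lem:few}, $\sup_t|X-X^0|/\sqrt N=\oex$. Let $A$ be the set of $\sigma$ for which the observables of $X^0$ are within $\eps'_N$ of $(C,R,\pi)$. This set depends only on $F_0$. If $\eps_N'\to0$ slowly enough, then $\PP(\sigma^1\in A)\ge e^{-\eps_NN}$. As vectors $y_j$ we take $X^0(t)$, $t\in\mathbb T$. Their self-overlaps converge to $C$ uniformly on $A$.

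\emph{The excluded event.} Let $I$ be the first half of the reservoir and $F^*$ its first row. Consider variables
\[
 \Theta_\mu=\Theta\big(r^1_\mu(t_1),\dots,r^1_\mu(t_k),\ \rho^1_\mu(t,s),\ r^2_\mu(0),\ q_{12}\big)\ ,
\]
with times in $\mathbb T$ and $\Theta$ bounded and continuous. Fix a countable family of such functions that determines laws and contains truncations of the products used below. Under $\PP$ the rows are exchangeable. Hoeffding's inequality for sampling without replacement therefore gives
\begin{equation}\label{eq:sample}
 \PP\Big(\Big|\frac1{|I|}\sum_{\mu\in I}\Theta_\mu-\frac1M\sum_{\mu\le M}\Theta_\mu\Big|>\eta\Big)\le2e^{-\eta^2\delta_NN/L}\ .
\end{equation}
We list the following countably many errors, for both replicas: the differences in Eq.~\eqref{eq:sample}; the errors in Lemma~\ref{lem:noise} at times in $\mathbb T$; the indicator of $\GG^c$; and the indicators of the exceptional events of Lemma~\ref{lem:few} for $\eps=1,\frac12,\frac13,\dots$ Let $E$ be the event that one of the first $j_N$ errors exceeds $1/j_N$. Since $\theta_N=o(\delta_N)$, we have $\PP(E)\le e^{-\theta_NN}$ if $j_N\to\infty$ slowly enough.

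Proposition~\ref{prop:select} now provides a law $\QQ$ under which all these errors vanish in probability. In particular $(C_N,R_N,\pi_N)\to(C,R,\pi)$ under $\QQ$. Lemma~\ref{lem:pattern} provides $c(t,\cdot)\in\HH_\zeta$ for $t\in\mathbb T$, which we extend by zero to $q<0$, such that
\begin{equation}\label{eq:cross}
 X^1(t)\cdot x^2/N-c(t,q_{12})\to0\qquad\text{in $\QQ$-probability.}
\end{equation}
Positivity of $\Sigma$ gives $\|c(t,\cdot)-c(s,\cdot)\|^2\le2-2C(t,s)$. So $c$ extends to all times, and the quadruple is admissible.

\emph{The cavity step.} Let $\QQ^-$ be defined as $\QQ$, with $F^*$ deleted from the Gibbs weight. Under $\QQ^-$ this row is independent of everything else, because neither $A$ nor the fields $H_j$ involve the reservoir. A Poisson law of mean $\lambda N\to\infty$ and its shift by one are at total variation distance $o(1)$. The overlaps of the vectors $y_j$ therefore have the same limit under $\QQ^-$ as under $\QQ$.

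For two replicas, the density of $\QQ$ with respect to $\QQ^-$ is $e^{u(F^*\cdot x^1)+u(F^*\cdot x^2)}/\moy{e^u}_-^2$. For any event $E'$ and any $\eta\in(0,1)$, this gives
\[
 \QQ(E')\le\eta^{-2}\QQ^-(E')+L/|\log\eta|\ ,\qquad\QQ^-(E')\le\eta^{-2}\QQ(E')+L/|\log\eta|\ .
\]
So convergence in probability is the same under the two laws. In particular, under both, $\sup_t|X^--X^0|=o(\sqrt N)$, $R_N^-\to R$, and the conclusions of Lemma~\ref{lem:response} hold.

Apply Lemma~\ref{lem:pattern} to the vectors $X^-(t)$ under $\QQ^-$. It shows that, under $\QQ$, the triple $(W_N^1,r^2_*(0),q_{12})$ converges to $(W,\omega_1',q)$ in finite-dimensional distributions. The H\"older bound on $X^-/\sqrt N$ gives $\E_*|W_N(t)-W_N(s)|^2\le L|t-s|^{2/3}$. Hence $W_N$ is approximated in $L^2(\de t)$ by its values on a grid, and the convergence also holds jointly in $L^2(\de t)$. Lemma~\ref{lem:response} and the stability of the Volterra equations now identify the limit of $(r_*,\rho_*)$ with $(r,\rho)$.

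With probability tending to one we have $n\ge|I|$, and the rows of $I$ are then exchangeable under $\QQ$. The errors in Eq.~\eqref{eq:sample} vanish under $\QQ$. We conclude that
\begin{equation}\label{eq:avg}
 \E_\QQ\,\frac1M\sum_{\mu\le M}\Theta_\mu\longrightarrow\E\,\Theta\big(r(t_1),\dots,r(t_k),\ \rho(t,s),\ \omega_1',\ q\big)\ .
\end{equation}
This identifies $\pi$.

\emph{Closure.} After restriction to $\GG$, uniform integrability extends Eq.~\eqref{eq:avg} to the products
\[
 \varphi(r_\mu(t))\,r_\mu(s)\ ,\qquad\varphi'(r_\mu(t))\,\rho_\mu(t,s)\ ,\qquad\varphi(r^1_\mu(t))\,r^2_\mu(0)\,q_{12}^k\ .
\]
Their empirical means are equicontinuous in time, so the limits can be integrated over $t$.

The scalar product of Eq.~\eqref{eq:free} with $X(s)/N$, together with Lemma~\ref{lem:noise}, gives Eq.~\eqref{eq:C}. The normalised trace of Eq.~\eqref{eq:jacobian} gives Eq.~\eqref{eq:R}. Next take the scalar product of Eq.~\eqref{eq:free} for replica $1$ with $q_{12}^kx^2/N$, and use Eq.~\eqref{eq:cross}. Since $\E[\omega_1'\mid q,\omega,\Xi]=\bar r_q$, we obtain the time integral of Eq.~\eqref{eq:c}, tested against $q^k\zeta(\de q)$ for every $k\ge0$. By continuity it holds on $\supp\zeta$. At $q=1$ it is Eq.~\eqref{eq:C} with $s=0$.
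\end{proof}

\subsection{Uniqueness of the solution}
\label{sec:unique}

\begin{proposition}\label{prop:unique}
Equations~\eqref{eq:C}--\eqref{eq:c} have at most one admissible solution.
\end{proposition}

\begin{proof}
Differentiate $C(t,t)=1$, using Eq.~\eqref{eq:C} on both sides of the diagonal. This gives
\begin{equation}\label{eq:nu}
 \nu(t)=T-[\KK C(\cdot,t)](t)+\alpha\,\E[\varphi(r(t))\,r(t)]+\int_0^t\Gamma_C(t,s)R(t,s)\,\de s\ .
\end{equation}
Take two solutions and denote differences by $\Delta$. Let $d(t)$ be the supremum of $|\Delta C|+|\Delta R|+\|\Delta c\|_{\HH_\zeta}$ over times up to $t$. Since $\|c\|_{\HH_\zeta}\le1$, we have $|\Delta\Sigma|\le Ld(t)$ on $[0,t]^2$.

For $s\le t$, let $\Theta$ be one of $\varphi(r(t))r(s)$, $\varphi'(r(t))\rho(t,s)$ and $\varphi(r(t))$, viewed as a functional of $(W,R)$. Let $\mathsf n$ be the sum of $\delta_t$, $\delta_s$ and Lebesgue measure on $[0,t]$, and put $\mathsf B=L(1+\int W^2\de\mathsf n)$. Differentiate Eqs.~\eqref{eq:r} and~\eqref{eq:rho}, and use (H3) and Gronwall's lemma. This gives three bounds:
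\begin{itemize}
\item the first derivative of $\Theta$ in $W$ is a measure dominated by $\mathsf B\,\mathsf n$;
\item its second derivative in $W$ is a measure on $[0,t]^2$ of total variation at most $\mathsf B$;
\item its derivative in $R$ is bounded by $\mathsf B$, for the uniform norm.
\end{itemize}
Interpolate $R$, $c$ and $\Sigma$ linearly between the two solutions, keeping $\omega$ fixed. By the Gaussian interpolation formula for $\Xi$, the derivative of $\E[\Theta\mid\omega]$ is bounded in absolute value by
\[
 \E[\mathsf B\mid\omega]\,\Big(Ld(t)+\int\Big|\int_0^1\partial_q\Delta c(t',q)\,\de\omega_q\Big|\,\mathsf n(\de t')\Big)\ .
\]
By Lemma~\ref{lem:pde}, each $L^p$ norm of $\int k\,\de\omega$ is bounded by a constant times $\|k\|_{L^2}$. Therefore
\begin{equation}\label{eq:lip}
 \big\|\Delta\,\E[\Theta\mid\omega]\big\|_{L^2}\le L\,d(t)\ .
\end{equation}
Equation~\eqref{eq:nu} now gives $|\Delta\nu(t)|\le Ld(t)$. Integrating Eqs.~\eqref{eq:C} and~\eqref{eq:R} from the diagonal bounds $|\Delta C|$ and $|\Delta R|$ by $L\int_0^td(t')\,\de t'$.

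It remains to treat $c$. For a square integrable $U$, put $U_q=\E[U\mid\omega_{q'},\,q'\le q]$. By Lemma~\ref{lem:pde},
\[
 |\E[U(\bar r_{q'}-\bar r_q)]|^2\le L\,|q'-q|\ \E(U_{q'}-U_q)^2\ .
\]
Summing over partitions shows that $q\mapsto\E[U\bar r_q]$ has $H^1$ norm at most $L\|U\|_{L^2}$. The norm of an element of $\HH_\zeta$ is at most $L$ times the $H^1$ norm of any function that agrees with it on $\supp\zeta\cup\{1\}$. So Eqs.~\eqref{eq:c} and~\eqref{eq:lip} give $\|\Delta c(t,\cdot)\|_{\HH_\zeta}\le L\int_0^td(t')\,\de t'$. Gronwall's lemma yields $d=0$.
\end{proof}

\subsection{Summary: the main theorem}
\label{sec:summary}

The mean-field description has three ingredients.
\begin{enumerate}
\item The initial state is described by a minimiser $\zeta$ of the functional~\eqref{eq:parisi}, and by its diffusion~\eqref{eq:omega}.
\item The gap follows Eq.~\eqref{eq:r}, with a Gaussian noise of covariance~\eqref{eq:Sigma}.
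\item The functions $C$, $R$ and $c$ solve Eqs.~\eqref{eq:C}--\eqref{eq:c} with the conditions~\eqref{eq:boundary}. The multiplier is given by Eq.~\eqref{eq:nu}.
\end{enumerate}
We write $\mathcal W_2$ for the quadratic Wasserstein distance.

\begin{theorem}
Let $\alpha>0$ and $\tau<\infty$, and assume {\rm(H1)} and {\rm(H2)}. Let $X$ solve Eq.~\eqref{eq:langevin}, with $X(0)$ drawn from the Gibbs measure~\eqref{eq:gibbs}. Let $\zeta$ be any minimiser of $\Par$.
\begin{itemize}
\item[(a)] Under {\rm(H3)}, Eqs.~\eqref{eq:C}--\eqref{eq:c} have exactly one admissible solution. For all $t_1,\dots,t_k\in[0,\tau]$ and $\eps>0$ there is $L$ such that, for large $N$, the quantities
\begin{gather*}
 \|\nu_N-\nu\|_\infty\ ,\qquad\|C_N-C\|_\infty\ ,\qquad\|R_N-R\|_\infty\ ,\\
 \mathcal W_2\Big(\frac1M\sum_{\mu}\delta_{(r_\mu(t_j))_{j\le k}},\ \operatorname{Law}\,(r(t_j))_{j\le k}\Big)\ ,\qquad
 \mathcal W_2\Big(\frac1N\sum_i\delta_{(X_i(t_j))_{j\le k}},\ \mathcal N\big(0,(C(t_j,t_{j'}))\big)\Big)
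\end{gather*}
are all at most $\eps$ with probability at least $1-e^{-N/L}$.
\item[(b)] Suppose only that $\varphi$ is Lipschitz. Let $\varphi_n$ satisfy {\rm(H3)}, have bounded Lipschitz constants, and converge uniformly to $\varphi$. Then the corresponding functions $\nu$ and $C$ converge uniformly, and the finite-dimensional laws of $r$ converge in $\mathcal W_2$. With these limits, the estimates of {\rm(a)} other than the one on $R_N$ hold for the force $\varphi$.
\end{itemize}
In particular, the limits of these observables do not depend on the choice of the minimiser.
\end{theorem}

\begin{proof}
(a) Suppose that a closed subset of $\mathcal X$ contains no accessible point. By a finite covering, the probability that $\OO_N$ lies in some neighbourhood of it is exponentially small. In view of Eq.~\eqref{eq:compact}, $\mathcal X$ itself must contain an accessible point. Propositions~\ref{prop:limit} and~\ref{prop:unique} then show that the DMFE have a unique solution, and that there is only one accessible point $\OO$. Apply the covering argument to the points of $\mathcal X$ at distance at least $\eps$ from $\OO$. It gives $\operatorname{dist}(\OO_N,\OO)=\oex$.

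It follows that $X$ is within $\sqrt N\,\oex$ of the solution of Eq.~\eqref{eq:free}. Lemma~\ref{lem:few} and equicontinuity upgrade the weak convergence of $\pi_N$ to convergence in $\mathcal W_2$ at arbitrary times.

The law of the path $X$ is invariant under rotations. So the $N\times k$ matrix $(X_i(t_j))$ has the law of $\mathsf Z(\mathsf Z^{\sf T}\mathsf Z/N)^{-1/2}(C_N(t_j,t_{j'}))^{1/2}$, where $\mathsf Z$ is an independent standard Gaussian matrix. The empirical law of the rows of $\mathsf Z$ is within $\oex$ of the standard Gaussian law in $\mathcal W_2$. This gives the last estimate.

(b) Let $X_n$ solve Eq.~\eqref{eq:langevin} with the force $\varphi_n$, and with the same $F$ and $\sigma$. On $\GG$ the drift is a Lipschitz function of the path on the sphere. Gronwall's lemma and the bound on $\mathsf m$ give
\[
 N^{-1/2}\sup_t|X-X_n|+\|\nu_N-\nu_{N,n}\|_\infty\le L\|\varphi-\varphi_n\|_\infty+\oex\ ,
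\]
with $L$ independent of $n$. By (a), the limits for $\varphi_n$ form Cauchy sequences. The claim follows by fixing a large $n$ for each $\eps$.
\end{proof}

Part (b) covers the harmonic potential $v(h)=h^2\theta(-h)/2$, for every margin $w$ and every $0<\beta_g<\infty$.

\subsection{Memory kernels and the replica symmetric case}
\label{sec:RS}

Assume (H3). To compare with Ref.~\cite{ABUZ}, introduce
\begin{align*}
 \tilde\nu(t)&=\nu(t)-\alpha\,\E\varphi'(r(t))\ ,&M_C(t,s)&=\alpha\,\E[\varphi(r(t))\varphi(r(s))]\ ,\\
 M_R(t,s)&=\alpha\,\E[\varphi'(r(t))\rho(t,s)\varphi'(r(s))]\ ,&M_0(t,q)&=\alpha\,\E[\varphi(r(t))\,a_q]\ .
\end{align*}
The law of $\omega$ has density $\exp[u(\omega_1)-\int f(q,\omega_q)\zeta(\de q)]$ with respect to Wiener measure. For finitely many atoms this is the product of the densities in the proof of Lemma~\ref{lem:pattern}. It extends to all $\zeta$ because the relative entropies are bounded.

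In Eq.~\eqref{eq:C}, write $r(s)=W(s)+\int R\varphi$ and integrate by parts in $W(s)$, which is Gaussian under Wiener measure. For $t>s$ we obtain
\begin{equation}\label{eq:kernels}
\begin{split}
 (\partial_t+\tilde\nu+\KK)C(t,s)={}&\int_0^tM_R(t,t')C(t',s)\,\de t'+\int_0^s[\Gamma_C+M_C](t,s')R(s,s')\,\de s'\\
 &+M_0(t,1)\,C(s,0)-\int M_0(t,q)\,c(s,q)\,\zeta(\de q)\ .
\end{split}
\end{equation}
Likewise, Eq.~\eqref{eq:R} and the resolvent identity for $\rho$ give
\[
 (\partial_t+\tilde\nu+\KK)R(t,s)=\int_s^tM_R(t,t')R(t',s)\,\de t'\ .
\]

Now take $u'=\beta_g\varphi$, and suppose that $\zeta=\delta_{q_g}$ minimises $\Par$. Then $\omega_{q_g}\sim\mathcal N(0,q_g)$. Given $\omega_{q_g}$, the density of $r(0)$ is proportional to $\exp\{u(r)-(r-\omega_{q_g})^2/[2(1-q_g)]\}$, which is the initial law of Ref.~\cite{ABUZ}. Write $C_d(s,0)=c(s,q_g)$ and $\beta_gM_d(t,0)=M_0(t,q_g)$. The second line of Eq.~\eqref{eq:kernels} becomes
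\[
 \beta_gM_C(t,0)\,C(s,0)-\beta_gM_d(t,0)\,C_d(s,0)\ ,
\]
and the equations for $C$ and $R$ take the form found there. For a general minimiser, the last product is replaced by an average over the Parisi measure.

\section{Conclusions}

Under (H1)--(H3), the dynamics of the spherical perceptron started from its Gibbs measure is described on bounded time intervals by a single effective process, whatever the pattern of replica symmetry breaking. Deviations are exponentially unlikely. By the entropy inequality, the same limits therefore hold in probability for any initial law whose mean relative entropy with respect to the Gibbs measure is $o(N)$.

Several questions are not covered by our proof.
\begin{itemize}
\item The preparation temperature is positive and the potential is finite. Initial states at $\beta_g=\infty$, in particular at jamming, require additional estimates.
\item We use an instantaneous friction and no inertia, which is more restrictive than the formal setting of Ref.~\cite{ABUZ}. For forces that are only Lipschitz, we have not identified the limit of the response.
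\item Equations~\eqref{eq:omega} and~\eqref{eq:r} contain the term $\int\zeta(q)\,\partial_qc(t,q)\,a_q\,\de q$. It has the form of a response to a past history indexed by $q$, with $\zeta(q)$ in the role of the fluctuation-dissipation ratio of aging theory~\cite{CK94}. It would be interesting to use this analogy to analyse the equations at long times.
\end{itemize}

\end{document}
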